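\documentclass[reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{exam}[theo]{Example}
\newtheorem{rema}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bfh}{\mathbf h}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cG}{\mathcal G}
\newcommand{\od}{\mathrm d}
\newcommand{\tran}{\mathsf T}
\newcommand{\ep}{\varepsilon}
\newcommand{\nr}[1]{|#1|_\eta}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
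\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Strong solutions and sensitivity to sampling]{Strong solutions and sensitivity to sampling in continuous-time reinforcement learning with finitely many actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The grid-sampling limit SDE of Bender and Thuan describes the execution of a randomized policy in continuous time by means of white noise martingale measures. We study when this noise determines the state, for smooth policies on a finite action set and controlled volatility. Under ellipticity and a rank condition at a single point, the equation is unique in law but has no strong solution, whichever measurable rule is used to sample the actions. For constant volatility matrices with differences of full rank, a strong solution exists for some sampling rule if and only if the policy depends on the state through one linear functional. We also give an exact criterion for state-dependent volatility and policies without critical points. The obstruction is visible before passing to the limit: resampling an arbitrarily small fraction of the random seeds changes the trajectory at order one. If the policy is an immersion, changing a single action has this effect, and so does any perturbation of the initial state that is large compared with the mesh-size.

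\medskip
\noindent\textbf{Keywords.} Exploratory control; Noise sensitivity; Orthogonal martingale measures; Pathwise uniqueness; Reinforcement learning.
\end{abstract}

\maketitle

\section{Introduction}

In continuous-time reinforcement learning (RL), an agent explores a controlled diffusion by drawing actions from a state-dependent distribution. The exploratory stochastic differential equation (SDE) of Wang, Zariphopoulou and Zhou \cite{WZZ20} averages the coefficients over this distribution. Learning algorithms, such as those of \cite{JZ23}, work with individual trajectories, which are produced by sampling actions on a time grid \cite{STZ24}. Jia, Ouyang and Zhang \cite{JOZ25} proved that these trajectories converge in law to the exploratory SDE, with rates. They also showed that pathwise convergence holds for uncontrolled volatility and can fail otherwise.

Bender and Thuan \cite{BT24a} identified the noise that is missing when the volatility is controlled. They combine the Brownian motion and the sampling variables into random measures, and prove that the Brownian part converges to white noise on the product of time and the space of sampling variables. The resulting \emph{grid-sampling limit SDE} has the same law as the exploratory SDE. Its advantage is that one noise drives the equation for all policies and initial states, so that their trajectories can be compared, see \cite[Remark 2.10 and Subsection 2.4]{BT24a}. For this comparison to be unambiguous, one needs the noise to determine the trajectory.

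This is known under Lipschitz conditions on the coefficients composed with the sampling rule, see \cite{KM90} and \cite[Theorem 4.2]{BT24b}. These conditions suit Gaussian policies. They exclude softmax policies, and all other non-constant smooth policies on a finite set of actions with distinct volatilities. Indeed, any sampling rule must switch from one action to another as the state varies, and the diffusion coefficient is then no better than H\"older continuous of order $1/2$ in the relevant norm.

We show that the consequences are substantial. Our first main result (Theorem \ref{thm:no}) states that in dimension at least two, under a generic condition at one point, the grid-sampling limit SDE has no strong solution for \emph{any} sampling rule. The second (Theorem \ref{thm:class}) gives a necessary and sufficient condition for strong solvability. For constant volatility matrices with differences of full rank, the condition is that the policy has the form $f(\theta\cdot x)$. Thus a linear softmax policy on three actions in the plane typically admits no strong solution. With two actions, a strong solution exists exactly when the level sets of the policy are unions of parallel hyperplanes. Theorems \ref{thm:resample} and \ref{thm:one} describe the corresponding instability of the sampled trajectories, including the sharp size of the perturbations that trigger it.

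The closest earlier work concerns rough Brownian velocity fields. Bernard, Gaw\c{e}dzki and Kupiainen \cite{BGK98} found that particles in such fields can split. Le Jan and Raimond \cite{LR02} constructed the solutions as flows of Markov kernels and determined the phases of isotropic Sobolev flows; see \cite{Ro24} for a more recent treatment. The phenomenon studied here is splitting in their sense. Other equations that are unique in law without strong solutions appear in \cite{Ba82,HR26}. On the positive side, one-dimensional equations with indicator coefficients are treated by Dawson and Li \cite{DL12}, following Yamada and Watanabe \cite{YW71}.

In the isotropic models, the distance of two particles is a one-dimensional diffusion. No such reduction is available here. The covariance of the two particles is merely measurable, and its rough part may vanish whenever they lie on the same level set of the policy. With two actions, this is a hypersurface. We show that the smooth part of the dynamics moves the particles off this set quickly enough. The proof repeatedly differentiates the policy along the dynamics, as in the observability theory of Hermann and Krener \cite{HK77}, and transfers estimates along the resulting chain in the spirit of Norris' lemma \cite{No86}. Ruling out strong solutions by slightly perturbing the noise is an idea of Tsirelson \cite{Ts97,Ts04}, and the resampling of seeds follows Benjamini, Kalai and Schramm \cite{BKS99}.

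\subsection*{Structure of this article}
Section \ref{sec:main} introduces the model, states the results and gives examples. Theorem \ref{thm:no} is proved in Section \ref{sec:no}; the central estimate is Proposition \ref{prop:key}. Section \ref{sec:class} proves Theorem \ref{thm:class}, and Section \ref{sec:sampled} treats the sampled trajectories. Four auxiliary lemmas are proved in the appendix.

\subsection*{Notations}
We write $|\cdot|$ for the Euclidean norm of vectors and matrices, and $\|\cdot\|$ for the supremum norm on $C([0,T];\bR^m)$. The second largest singular value of a matrix $G$ is $s_2(G)$. The Jacobian of a map $F$ is $DF$, where tuples of matrices are regarded as vectors. Smooth means $C^\infty$. The letters $c,C$ denote positive finite constants that may change from line to line. Filtrations are augmented so as to satisfy the usual conditions.

\section{Motivation and discussion of the main results}\label{sec:main}

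\subsection{Controlled SDEs with finitely many actions}
Fix $T>0$, $x_0\in\bR^m$ and $K\ge2$. Action $k\in\{1,\dots,K\}$ produces the drift $b_k\colon\bR^m\to\bR^m$ and the volatility $a_k\colon\bR^m\to\bR^{m\times p}$. A \emph{policy} is a map $\pi\colon\bR^m\to(0,1)^K$ with $\sum_k\pi_k=1$. Throughout, $b_k$, $a_k$ and $\pi$ are smooth, bounded and Lipschitz continuous. We put
\[
\bar b=\sum_k\pi_kb_k,\qquad \bar A=\sum_k\pi_ka_ka_k^\tran,\qquad \cL f=\bar b\cdot\nabla f+\tfrac12\tr(\bar A\nabla^2f).
\]

Let $U=[0,1]^d$ carry the Lebesgue measure $\lambda$. An \emph{execution} of $\pi$ is a Borel map $\bfh\colon\bR^m\times U\to\{1,\dots,K\}$ such that $\bfh(x,\cdot)$ has law $\pi(x)$ for every $x$. It defines a coupling of $\pi(x)$ and $\pi(y)$ by
\[
q^\bfh_{kl}(x,y)=\lambda\{u:\bfh(x,u)=k,\ \bfh(y,u)=l\}.
\]
For any coupling $q$ of $\pi(x)$ and $\pi(y)$, the probability of disagreement satisfies
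\begin{equation}\label{eq:TV}
Q(q):=\sum_{k\ne l}q_{kl}\ge\tfrac12|\pi(x)-\pi(y)|.
\end{equation}
We call $\bfh$ \emph{regular} if also $Q(q^\bfh(x,y))\le C|\pi(x)-\pi(y)|$ for all $x,y$. The quantile execution $\bfh(x,u)=\min\{k:\pi_1(x)+\dots+\pi_k(x)\ge u^{(1)}\}$ is regular.

Let $B$ be a $p$-dimensional Brownian motion. The \emph{seeds} $\xi_1,\xi_2,\dots$ are independent uniform variables on $U$, independent of $B$. With $t_i=iT/n$, the \emph{sampled trajectory} $X^n$ starts at $x_0$ and solves
\begin{equation}\label{eq:sampled}
\od X^n_t=b_{k_i}(X^n_t)\od t+a_{k_i}(X^n_t)\od B_t\quad\text{on }(t_{i-1},t_i],\qquad k_i=\bfh(X^n_{t_{i-1}},\xi_i).
\end{equation}
As in \cite{JOZ25}, the action is held fixed between grid points, so that \eqref{eq:sampled} is well posed for every execution. The grid-sampling limit SDE of \cite{BT24a} reads
\begin{equation}\label{eq:limit}
X_t=x_0+\int_0^t\bar b(X_s)\od s+\int_{(0,t]\times U}a_{\bfh(X_s,u)}(X_s)\,M(\od s,\od u),
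\end{equation}
where $M$ consists of $p$ independent white noise martingale measures with intensity $\od s\,\od u$.

Fix an orthonormal basis $(e_j)$ of $L^2(U;\bR^p)$ whose first $p$ elements are the constant unit vectors. We identify $M$ with the sequence of independent Brownian motions $w_j=\int e_j\cdot\od M$. A \emph{solution} of \eqref{eq:limit} is a pair $(X,M)$ on a filtered probability space, where $X$ is continuous and adapted and $(w_j)$ is a Brownian sequence for the filtration. It is \emph{strong} if $X$ is adapted to the filtration of $M$. We use two nondegeneracy conditions:
\begin{itemize}
\item[(E)] $\bar A(x)$ is positive definite for every $x$.
\item[(D)] $a_k(x)-a_l(x)$ has rank $m$ for every $x$ and all $k\ne l$.
\end{itemize}
Since all $\pi_k$ are positive, (D) implies (E). The following lemma is proved in the appendix.

\begin{lemm}\label{lem:weak}
Under {\rm(E)}, equation \eqref{eq:limit} has a solution for every execution, and the joint law of $(X,M)$ is unique. The process $X$ is the diffusion with generator $\cL$.
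\end{lemm}

\subsection{Strong solutions of the grid-sampling limit SDE}
For a smooth map $F$ on $\bR^m$, let $V_kF=DF\,a_k$ and $VF=(V_1F,\dots,V_KF)$. Thus $V_kF$ is the volatility of $F(X)$ under action $k$. The decisive object is
\[
\Psi=(\pi,V\pi),
\]
which records the action probabilities together with their volatilities. We say that (R) holds at $x$ if
\begin{itemize}
\item[(R)] $D\pi(x)(a_k-a_l)(x)\ne0$ and $\rank\big[D\Psi(x)(a_k-a_l)(x)\big]\ge2$ for all $k\ne l$.
\end{itemize}
Under (D), this just says that $D\pi(x)\ne0$ and $\rank D\Psi(x)\ge2$. For $m,p\ge2$, condition (R) excludes only a proper algebraic subset of the possible values and derivatives of $\pi$ and the $a_k$ at $x$.

\begin{theo}\label{thm:no}
Assume {\rm(E)}, and assume that {\rm(R)} holds at some point. Then, for every execution and every $x_0$, equation \eqref{eq:limit} has no strong solution and pathwise uniqueness fails.

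More precisely, there is a non-empty open set $\cG\subseteq\bR^m$, depending only on $(a,b,\pi)$, such that for almost every $t\in[0,T]$ the conditional law of $X_t$ given $M$ has almost surely no atom in $\cG$. If $a$, $b$ and $\pi$ are real-analytic, then for almost every $t$ it has almost surely no atom at all.
\end{theo}

\begin{theo}\label{thm:class}
Assume {\rm(D)} and one of the following:
\[
{\rm(a)}\ \ D\pi(x)\ne0\text{ for every }x;\qquad\qquad{\rm(b)}\ \ a_1,\dots,a_K\text{ are constant.}
\]
Then the following assertions are equivalent.
\begin{enumerate}[\rm(i)]
\item Equation \eqref{eq:limit} has a strong solution for some execution.
\item For every regular execution, \eqref{eq:limit} has a strong solution and pathwise uniqueness holds.
\item $\rank D\Psi(x)\le1$ for every $x\in\bR^m$.
\end{enumerate}
In case {\rm(b)} they are also equivalent to
\begin{enumerate}[\rm(i),start=4]
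\item $\pi(x)=f(\theta\cdot x)$ for some unit vector $\theta$ and some smooth $f\colon\bR\to\bR^K$.
\end{enumerate}
\end{theo}

The drift plays no role in the criterion. In particular, $\theta\cdot X$ need not solve a closed equation in case (iv).

\begin{exam}\label{ex:softmax}
Let $m=p\ge2$ and $a_k=kI_m$.
\begin{enumerate}
\item For the linear softmax policy $\pi_k(x)\propto\exp(v_k\cdot x+c_k)$, the gradients $\nabla\pi_k(x)$ span the same space as the differences $v_k-v_l$. Hence a strong solution exists for some execution if and only if $v_1,\dots,v_K$ lie on a line.
\item Let $K=2$ and $\log(\pi_1/\pi_2)(x)=x^{(1)}+c\sin x^{(2)}$. For $c=0$, the quantile execution gives a pathwise unique strong solution. For every $c\ne0$, no execution gives a strong solution.
\end{enumerate}
\end{exam}

\begin{rema}
Some rank assumption on $a_k-a_l$ is needed. For $m=1$, Proposition \ref{prop:unique} below gives pathwise uniqueness under (D) for every policy and regular execution. A product of $m$ such systems, each using its own coordinate of $U$, has a strong solution, although $D\pi$ may have rank $m$. In this product, some differences $a_k-a_l$ have rank one.
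\end{rema}

\subsection{Sensitivity of the sampled trajectories}
Let $\ep\in(0,1]$. Replace each seed, independently with probability $\ep$, by a fresh uniform variable. Let $Y^{n,\ep}$ solve \eqref{eq:sampled} with the new seeds and with the same $B$ and $x_0$.

\begin{theo}\label{thm:resample}
\begin{enumerate}[\rm(1)]
\item Under the assumptions of Theorem \ref{thm:no}, there is $r>0$ such that, for every execution and every $\ep\in(0,1]$,
\[
\liminf_{n\to\infty}\bP\big(\|X^n-Y^{n,\ep}\|>r\big)\ge r.
\]
\item Assume {\rm(D)} and let $\bfh$ be regular. As first $n\to\infty$ and then $\ep\to0$, the pair $(X^n,Y^{n,\ep})$ converges in law to two solutions of \eqref{eq:limit} which have the same noise $M$ and are conditionally independent given $M$. In particular, for bounded continuous $\Phi\colon C([0,T];\bR^m)\to\bR$,
\[
\lim_{\ep\to0}\lim_{n\to\infty}\bE\big[|\Phi(X^n)-\Phi(Y^{n,\ep})|^2\big]=2\,\bE\big[\Var(\Phi(X)\,|\,M)\big].
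\]
\end{enumerate}
\end{theo}

So Theorem \ref{thm:class} also characterizes stability under resampling. If the policy locally identifies the state, far smaller perturbations suffice. Write $X^{n,y}$ for the solution of \eqref{eq:sampled} started at $y$, with the same Brownian motion and the same seeds as $X^n$.

\begin{theo}\label{thm:one}
Assume that $\rank D\pi(x_0)=m$ and $\rank(a_k-a_l)(x_0)\ge2$ for all $k\ne l$. There is a constant $C$ such that {\rm(1)} and {\rm(2)} hold for all executions, $n\ge1$, $y\in\bR^m$ and $r>0$.
\begin{enumerate}[\rm(1)]
\item We have
\[
\bP\big(\|X^n-X^{n,y}\|\le r\big)\le C\Big(r+n^{-1/4}+\frac1{1+n|y-x_0|}\Big)^{1/2}.
\]
\item Let two trajectories start at $x_0$, use two different prescribed actions on $(0,t_1]$, and follow \eqref{eq:sampled} afterwards. If they share the Brownian motion and all seeds, then the probability that their uniform distance is at most $r$ is bounded by $C(r+n^{-1/4})^{1/2}$.
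\item If $\bfh$ is regular and $n|y_n-x_0|\to0$, then $\|X^n-X^{n,y_n}\|\to0$ in probability.
\end{enumerate}
\end{theo}

By (1) and (3), the critical size of an initial perturbation is the mesh-size. The assumptions hold at every point in Example \ref{ex:softmax}(1) if $v_1,\dots,v_K$ affinely span $\bR^m$.

\subsection{Outlook: Comparing policies}
Policy search often compares nearby policies using common random numbers, see e.g.\ \cite{NJ00}, in order to obtain nearby trajectories. Theorem \ref{thm:one} does not require (E), so a scalar policy parameter $\vartheta$ can be appended to the state as a coordinate with zero drift and volatility. Suppose that the enlarged system satisfies the assumptions; in particular, $(x,\vartheta)\mapsto\pi^\vartheta(x)$ is an immersion at the initial point. Then the trajectories for the parameters $\vartheta$ and $\vartheta+\ep_n$ separate at order one whenever $\ep_n\to0$ and $n|\ep_n|\to\infty$. No choice of execution prevents this.

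We do not treat jumps. Also, the immersion assumption in Theorem \ref{thm:one} forces $K\ge m+1$. Theorems \ref{thm:no}, \ref{thm:class} and \ref{thm:resample} have no such restriction, but we do not know whether a single changed action suffices under (R) alone.

\section{Proof of Theorem \ref{thm:no}}\label{sec:no}

\subsection{Preliminaries}
We work with a class of processes that contains the two-point motions of all executions.

\begin{defi}
A \emph{coupled pair} consists of continuous semimartingales $X,Y$ started at $x_0$ and a progressively measurable process $q$, such that $q_s$ is a coupling of $\pi(X_s)$ and $\pi(Y_s)$ for almost every $(s,\omega)$, the drifts of $X$ and $Y$ are $\bar b(X)$ and $\bar b(Y)$, and
\[
\od\langle X\rangle=\bar A(X)\od s,\qquad\od\langle Y\rangle=\bar A(Y)\od s,\qquad\od\langle X,Y\rangle=\sum_{k,l}q_{kl}\,a_k(X)a_l(Y)^\tran\od s.
\]
We write $Q_s=Q(q_s)$ and call the pair \emph{strict} if $Q_s>0$ for almost every $(s,\omega)$.
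\end{defi}

Two solutions of \eqref{eq:limit} with the same noise and filtration form a coupled pair with $q=q^\bfh(X,Y)$. For a coupled pair and a smooth map $F$, put $\Delta F=F(X)-F(Y)$. By It\^o's formula, $\Delta F$ has drift $\Delta(\cL F)$ and covariance rate
\begin{equation}\label{eq:cov}
\Sigma(F)=\sum_{k,l}q_{kl}\,\big(V_kF(X)-V_lF(Y)\big)\big(V_kF(X)-V_lF(Y)\big)^\tran=\Sigma^{\ne}(F)+\Sigma^{=}(F),
\end{equation}
where the two summands collect the terms with $k\ne l$ and $k=l$.

We say that $F$ \emph{determines} $G$ on a set $O$ if $|G(x)-G(y)|\le C|F(x)-F(y)|$ for all $x,y\in O$. By the constant rank theorem, if $DF$ and $D(F,G)$ have the same constant rank near a point, then $G$ is locally a smooth function of $F$. Hence $F$ determines $G$ on a ball around that point.

\begin{defi}
A \emph{chain} on $O$ is a sequence $F_0=\pi$, $F_1=\Psi$, $F_2,\dots,F_N$, with $N\ge1$, such that $F_N$ determines $VF_N$ and $\cL F_N$ on $O$, and each index $1\le j<N$ is of one of two types:
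\begin{itemize}
\item[(V)] $F_{j+1}=(F_j,VF_j)$;
\item[(L)] $F_{j+1}=(F_j,\cL F_j)$, and $F_j$ determines $VF_j$ on $O$.
\end{itemize}
\end{defi}

\begin{lemm}\label{lem:chain}
The set of points having a neighborhood which carries a chain is open and dense. If $a,b,\pi$ are real-analytic, its complement is a Lebesgue null set.
\end{lemm}

\begin{proof}
Start with a non-empty open set $O$ and $F_1=\Psi$. Given $F_j$, replace $O$ by its open subset on which $DF_j$ has its maximal rank $r_j$. If $D(F_j,VF_j)$ has rank greater than $r_j$ somewhere in $O$, make a step of type (V). If not, but $D(F_j,\cL F_j)$ does, make a step of type (L). Otherwise stop. The ranks $r_j\le m$ increase strictly, so the procedure ends. By the constant rank theorem, the sequence obtained is a chain near every point of the final set.

In the analytic case, start with $O=\bR^m$. Each replacement removes only points in the zero set of a nonzero analytic function, which is a null set.
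\end{proof}

\subsection{An occupation estimate near the diagonal}
For an open ball $O$ and $t\in[0,T]$, let
\[
\tau_t=\inf\{s\ge t:(X_s,Y_s)\notin O\times O\}\wedge T.
\]
The next proposition needs $Q$ to be positive, but its constant does not depend on any lower bound for $Q$.

\begin{prop}\label{prop:key}
Suppose that {\rm(R)} holds at $x_*$ and that a neighborhood of $x_*$ carries a chain. Then there are an open ball $O$ centered at $x_*$ and constants $\gamma,C>0$ such that, for every strict coupled pair and every $t\in[0,T]$,
\begin{equation}\label{eq:key}
\bE\bigg[\int_t^{\tau_t}|X_s-Y_s|^{-\gamma/4}\od s\bigg]\le C.
\end{equation}
\end{prop}

\begin{proof}
Choose $O$ so small that it carries the chain and that, for $x,y\in O$ and $k\ne l$,
\[
|V_k\pi(x)-V_l\pi(y)|\ge c,\qquad s_2\big(V_k\Psi(x)-V_l\Psi(y)\big)\ge c.
\]
All estimates below refer to the time interval $[t,\tau_t)$, on which every smooth function of $(X,Y)$ is bounded. Put $P_j=\Delta F_j$ and $\Sigma_j=\Sigma(F_j)$, and similarly $\Sigma_j^{\ne}$ and $\Sigma_j^=$. Note that $P_i$ is a subvector of $P_j$ for $i\le j$.

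For any matrix $G$ and $|e|\le1$ we have $|G|^2-|G^\tran e|^2\ge s_2(G)^2$, and adding rows does not decrease $s_2$. Therefore
\begin{equation}\label{eq:rough}
cQ\le\tr\Sigma_j^{\ne}\le CQ\quad(j\ge0),\qquad\tr\Sigma_j^{\ne}-e^\tran\Sigma_j^{\ne}e\ge cQ\quad(j\ge1,\ |e|\le1).
\end{equation}
Since $q_{kk}+Q\ge\pi_k(X)\ge c$, we have $c|\Delta V_kF_j|^2\le q_{kk}|\Delta V_kF_j|^2+CQ$. Together with \eqref{eq:rough} and \eqref{eq:TV}, this gives
\begin{equation}\label{eq:lower}
\tr\Sigma_j\ge c|\Delta VF_j|^2\quad(j\ge0),\qquad\tr\Sigma_0\ge c\big(|P_0|+|P_1|^2\big).
\end{equation}
The definition of a chain yields
\begin{equation}\label{eq:closed}
\tr\Sigma_j^=\le C|P_j|^2\quad\text{if $j=N$ or $j$ is of type (L)},\qquad|\Delta\cL F_N|\le C|P_N|.
\end{equation}

For $\eta\in(0,1]$ let $\nr z=(|z|^2+\eta^2)^{1/2}$ and $\hat z=z/\nr z$. Then
\begin{equation}\label{eq:hess}
\nabla\nr z^\rho=\rho\nr z^{\rho-1}\hat z,\qquad\nabla^2\nr z^\rho=\rho\nr z^{\rho-2}\big(I-(2-\rho)\hat z\hat z^\tran\big).
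\end{equation}
Write $\cI[H]=\bE\int_t^{\tau_t}H_s\od s$. Constants will not depend on $\eta$, $t$ or the pair. Each test function below is smooth and bounded uniformly in $\eta$. By It\^o's formula, its drift $H$ therefore satisfies $\cI[H]\le C$. The exponent $\gamma\in(0,1/6]$ is fixed so small that the factors $c-C\gamma$ in Steps 2 and 4 are positive; the constants in these factors do not depend on $\gamma$.

\smallskip\noindent\textbf{\textit{Step 1.}}
Let $j\ge1$. Since $\nr\cdot$ is convex, the contribution of $\Sigma_j^=$ to the drift of $\nr{P_j}$ is nonnegative. By \eqref{eq:rough} and \eqref{eq:hess}, this drift is at least $cQ\nr{P_j}^{-1}-C$. Hence
\begin{equation}\label{eq:s1}
\cI\big[Q\nr{P_j}^{-1}\big]\le C.
\end{equation}

\smallskip\noindent\textbf{\textit{Step 2.}}
Consider $\nr{P_N}^{1-\gamma}$. The contribution of $\Sigma_N^{\ne}$ to its drift is at least $(c-C\gamma)Q\nr{P_N}^{-1-\gamma}$. By \eqref{eq:closed}, the remaining terms are bounded in absolute value by $C\nr{P_N}^{1-\gamma}$. Hence
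\begin{equation}\label{eq:s2}
\cI\big[Q\nr{P_N}^{-1-\gamma}\big]\le C.
\end{equation}

\smallskip\noindent\textbf{\textit{Step 3.}}
We claim that
\begin{equation}\label{eq:s3}
\cI\big[\nr{P_j}^{-\gamma}|P_{j+1}|^2\big]\le C,\qquad1\le j<N.
\end{equation}
Let first $j$ be of type (V). By \eqref{eq:hess}, the drift of $\nr{P_j}^{2-\gamma}$ is at least $c\nr{P_j}^{-\gamma}\tr\Sigma_j-C$. Now \eqref{eq:s3} follows from \eqref{eq:lower} and $|P_{j+1}|^2=|P_j|^2+|\Delta VF_j|^2$.

\smallskip\noindent\textbf{\textit{Step 4.}}
Let $j$ be of type (L). Write $P_{j+1}=(z,\beta)$, so that $z=P_j$ and $\beta$ is the drift of $z$. We use the test function
\[
W(z,\beta)=\nr z^{-\gamma}\Big(\beta\cdot z+\tfrac12\nr\beta\nr z\Big).
\]
The expression in parentheses is at most $\frac32\nr\beta\nr z$ in absolute value, and its $z$-gradient is $\beta+\frac12\nr\beta\hat z$. Using $\gamma\le1/6$, $\nr\beta\le|\beta|+\eta$ and $\eta\nr z^{-\gamma}\le1$, we obtain
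\[
\beta\cdot\nabla_zW\ge\nr z^{-\gamma}\Big(|\beta|^2-\tfrac34\nr\beta|\beta|\Big)\ge\tfrac14\nr z^{-\gamma}|\beta|^2-C.
\]
The other terms in the drift of $W$ are estimated as follows.
\begin{itemize}
\item Both $\nabla_\beta W$ and the drift of $\beta$ are bounded, and $\nabla_\beta^2W$ is positive semidefinite.
\item By the product rule,
\[
\nabla_z^2W=\nr\beta\nr z^{-1-\gamma}\Big(\tfrac12(I-\hat z\hat z^\tran)+E\Big),\qquad|E|\le C\gamma.
\]
By \eqref{eq:rough}, the contribution of $\Sigma_j^{\ne}$ is at least $(c-C\gamma)Q\nr\beta\nr z^{-1-\gamma}\ge0$. The contribution of $\Sigma_j^=$ is bounded, by \eqref{eq:closed}.
\item We have $|\nabla_z\nabla_\beta W|\le C\nr z^{-\gamma}$. Since $F_j$ determines $VF_j$, formula \eqref{eq:cov} shows that the covariation rate of $z$ and $\beta$ has norm at most $C(Q+|z|)$. The mixed term is therefore at least $-CQ\nr z^{-1}-C$.
\end{itemize}
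In view of \eqref{eq:s1}, it follows that $\cI[\nr z^{-\gamma}|\beta|^2]\le C$. This completes the proof of \eqref{eq:s3}.

\smallskip\noindent\textbf{\textit{Step 5.}}
Let $\alpha=\frac\gamma4(\frac\gamma2)^{N-1}$ and regard $\nr{P_0}^{1+\alpha}\nr{P_N}^{-\gamma}$ as a function of $P_N$. Since $\nr{P_0}\le\nr{P_N}$, it is bounded and its gradient has norm at most $C\nr{P_N}^{-\gamma}$. On the $P_0$-block, the Hessian of the first factor is at least $\alpha\nr{P_0}^{\alpha-1}I$. The second order terms in which a derivative falls on the second factor have norm at most $C\nr{P_N}^{-1-\gamma}$. By \eqref{eq:rough} and \eqref{eq:closed}, the drift is thus at least
\[
\tfrac\alpha2\nr{P_0}^{\alpha-1}\nr{P_N}^{-\gamma}\tr\Sigma_0-CQ\nr{P_N}^{-1-\gamma}-C.
\]
From \eqref{eq:s2} we conclude that
\begin{equation}\label{eq:s5}
\cI\big[\nr{P_0}^{\alpha-1}\nr{P_N}^{-\gamma}\tr\Sigma_0\big]\le C.
\end{equation}

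\smallskip\noindent\textbf{\textit{Step 6.}}
Let $\eta\downarrow0$ in \eqref{eq:s3} and \eqref{eq:s5}, using monotone convergence. The pair is strict, so $\tr\Sigma_0\ge cQ>0$ almost everywhere. Hence \eqref{eq:s5} forces $P_0\ne0$, and thus $P_j\ne0$ for all $j$, almost everywhere on $[t,\tau_t)$. By \eqref{eq:lower},
\[
|P_0|^{\alpha-1}\tr\Sigma_0\ge c\big(|P_0|+|P_1|^2\big)^\alpha\ge c|P_1|^{2\alpha}.
\]
Consequently $\cI[H_j]\le C$ for $0\le j<N$, where
\[
H_0=|P_1|^{2\alpha}|P_N|^{-\gamma},\qquad H_j=|P_j|^{-\gamma}|P_{j+1}|^2\quad(1\le j<N).
\]
Put $\omega_0=1$ and $\omega_j=\alpha(2/\gamma)^j$ for $1\le j<N$. The exponents telescope, and
\[
\prod_{j=0}^{N-1}H_j^{\omega_j}=|P_N|^{-\gamma+2\alpha(2/\gamma)^{N-1}}=|P_N|^{-\gamma/2}.
\]
Since $1\le\sum_j\omega_j\le2$, the weighted inequality of arithmetic and geometric means gives $|P_N|^{-\gamma/4}\le1+\sum_jH_j$. Finally, $|P_N|\le C|X-Y|$, which proves \eqref{eq:key}.
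\end{proof}

\subsection{Perturbation of the noise}\label{sec:perturb}
Assume (E), fix an execution, and let $\Gamma(M,\cdot)$ be a regular conditional law of $X$ given $M$. Let $M'=(w_j')$ be an independent copy of $M=(w_j)$. For $\ep\in[0,1]$, define the white noise $M^\ep$ by
\[
w_j^\ep=w_j\quad(j\le p),\qquad w_j^\ep=(1-\ep)w_j+\sqrt{1-(1-\ep)^2}\,w_j'\quad(j>p).
\]
Given $(M,M')$, draw $X$ and $Y$ independently from $\Gamma(M,\cdot)$ and $\Gamma(M^\ep,\cdot)$. Let $\mu^\ep$ be the law of $(X,Y)$, and put
\begin{equation}\label{eq:qep}
q^\ep_{kl}(x,y)=(1-\ep)q^\bfh_{kl}(x,y)+\ep\pi_k(x)\pi_l(y).
\end{equation}
The next lemma is proved in the appendix.

\begin{lemm}\label{lem:glue}
The pairs $(X,M)$ and $(Y,M^\ep)$ solve \eqref{eq:limit} in a common filtration, and $(X,Y)$ is a coupled pair with $q=q^\ep(X,Y)$. Moreover, $\mu^\ep\to\mu^0$ weakly as $\ep\to0$.
\end{lemm}

\begin{proof}[Proof of Theorem \ref{thm:no}]
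Let $\cG$ be the set of points satisfying the assumptions of Proposition \ref{prop:key}. Since (R) is an open condition, Lemma \ref{lem:chain} shows that $\cG$ is open and non-empty. Cover it by countably many balls $O$ provided by the proposition.

For $\ep>0$ the pair in Lemma \ref{lem:glue} is strict, so \eqref{eq:key} holds under $\mu^\ep$ with a constant independent of $\ep$. The exit time from an open set is a lower semicontinuous function of the path. By Fatou's lemma, so is the integral in \eqref{eq:key}. Hence \eqref{eq:key} also holds under $\mu^0$.

If $s\in(0,T)$ and $X_s=Y_s\in O$, then $s\in[t,\tau_t)$ for some rational $t$. Therefore the set $\{s:X_s=Y_s\in\cG\}$ is $\mu^0$-almost surely a Lebesgue null set. Under $\mu^0$, the two processes are independent and identically distributed given $M$. By Fubini's theorem, for almost every $s$,
\[
\bE\bigg[\sum_{x\in\cG}\bP(X_s=x\,|\,M)^2\bigg]=\mu^0(X_s=Y_s\in\cG)=0.
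\]
This is the assertion on atoms in $\cG$.

By the support theorem for nondegenerate diffusions \cite[Section I.8]{Ba98}, the process $X$ stays with positive probability in any uniform neighborhood of a continuous path starting at $x_0$. In particular, $\bP(X_s\in\cG)>0$ for $s>0$. Hence $X$ is not a function of $M$, and the two solutions under $\mu^0$ differ with positive probability.

In the analytic case, (R) fails only on a finite union of zero sets of nonzero analytic functions. By Lemma \ref{lem:chain}, the complement of $\cG$ is then a null set. A nondegenerate diffusion spends no time in a null set, by Krylov's estimate \cite[Chapter 2]{Kr80}. So $\bP(X_s\in\cG)=1$ for almost every $s$, and the last assertion follows.
\end{proof}

\section{Proof of Theorem \ref{thm:class}}\label{sec:class}

\subsection{A criterion for pathwise uniqueness}

\begin{prop}\label{prop:unique}
Assume {\rm(D)}. Suppose that near every point there is a smooth scalar function $\varphi$ with $\nabla\varphi\ne0$ which determines $\pi$ and $V\varphi$ there. Then pathwise uniqueness holds for every regular execution, and the solution of \eqref{eq:limit} is strong.
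\end{prop}

\begin{proof}
Let $X,Y$ be solutions with the same noise and filtration, and put $Z=X-Y$. By (D), we can cover $\bR^m$ by countably many balls $O$, each with a function $\varphi$ as in the assumption near its closure, such that $|V_k\varphi(x)-V_l\varphi(y)|\ge c$ for $x,y\in O$ and $k\ne l$. It suffices to show, for each such ball and each rational $t$, that $Z=0$ on $[t,\tau_t]$ almost surely on the event $A=\{X_t=Y_t\in O\}$. Indeed, if $\inf\{s:Z_s\ne0\}$ is smaller than $T$, then it lies in $[t,\tau_t)$ for some $O$ and $t$ for which $A$ occurs.

Let $\zeta=\Delta\varphi$. On $[t,\tau_t)$, regularity of $\bfh$ gives $Q\le C|\zeta|\le C|Z|$. By \eqref{eq:cov},
\[
\od\langle\zeta\rangle\le C(Q+\zeta^2)\od s\le C|\zeta|\od s.
\]
Thus $\int_t^{\tau_t}\zeta^{-1}1_{\{\zeta>0\}}\od\langle\zeta\rangle<\infty$, and the local time of $\zeta$ at zero does not grow on this interval \cite[Lemma IX.3.3]{RY99}. Tanaka's formula reduces to $\od|\zeta|=\sgn(\zeta)\od\zeta$, with $\sgn(0)=-1$.

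For $\Lambda\ge1$, put $S=\nr Z+\Lambda|\zeta|$, so that $\nr Z\le S\le C\Lambda\nr Z$. Here and below, constants do not depend on $\Lambda$ or $\eta$. The drifts of $Z$ and $\zeta$ are bounded by $C|Z|$, and the covariance rate of $Z$ has trace at most $C(Q+|Z|^2)$. Hence the drift of $S$ is at most $CQ\nr Z^{-1}+C\Lambda\nr Z$. For large $\Lambda$, its quadratic variation rate is at least
\[
\sum_{k\ne l}q_{kl}\Big|\hat Z^\tran\big(a_k(X)-a_l(Y)\big)+\Lambda\sgn(\zeta)\big(V_k\varphi(X)-V_l\varphi(Y)\big)\Big|^2\ge(c\Lambda-C)^2Q.
\]
The drift of $\log S$ is therefore at most
\[
\frac Q{S^2}\Big(C\Lambda-\tfrac12(c\Lambda-C)^2\Big)+C\Lambda.
\]
Fix $\Lambda$ so large that the expression in parentheses is negative. Since $S_t=\eta$ on $A$, we get
\[
\bE\big[1_A\log(S_{s\wedge\tau_t}/\eta)\big]\le C\Lambda T,\qquad s\ge t.
\]
The logarithm is nonnegative, and it tends to infinity as $\eta\to0$ on $\{Z_{s\wedge\tau_t}\ne0\}$. Fatou's lemma and continuity of $Z$ prove pathwise uniqueness.

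By Lemma \ref{lem:glue}, the law $\mu^0$ is now carried by the diagonal. So $\Gamma(M,\cdot)$ is a Dirac measure and $X$ is a function of $M$. As the increments of $M$ after time $t$ are independent of the past of $(X,M)$, the solution is strong.
\end{proof}

\subsection{The equivalences}
Assertion (ii) implies (i) because the quantile execution is regular.

Suppose that (iii) fails. Then $\rank D\Psi\ge2$ on some ball. The map $D\pi$ cannot vanish on the whole ball, since $\Psi$ would then be constant there. By (D), condition (R) holds at some point, and Theorem \ref{thm:no} excludes (i). Hence (i) implies (iii).

Assume (iii) and (a). Given $x$, choose $\varphi=\pi_j$ with $\nabla\pi_j(x)\ne0$. Both $D\varphi$ and $D\Psi$ have rank one near $x$. So $\varphi$ determines $\Psi$ near $x$, and $\Psi$ contains $\pi$ and $V\varphi$. Proposition \ref{prop:unique} gives (ii).

In case (b), assertion (iv) implies (ii) by Proposition \ref{prop:unique} with $\varphi(x)=\theta\cdot x$. It remains to deduce (iv) from (iii). By (D) and (b), $D\pi$ is a linear function of $V\pi$. Hence the Jacobian of $(\pi,D\pi)$ has rank at most one everywhere. Suppose that $\nabla\pi_j(x)=v\ne0$, and consider
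\[
H=\{y\in x+v^\perp:\pi_j(y)=\pi_j(x),\ \nabla\pi_j(y)=v\}.
\]
This set is closed and non-empty. Near any $y\in H$, the function $\pi_j$ determines $\nabla\pi_j$. The level hypersurface of $\pi_j$ through $y$ therefore has the constant normal $v$ near $y$, and so coincides there with $x+v^\perp$. Thus $H$ is also open in this hyperplane, and $H=x+v^\perp$.

Now suppose that $\nabla\pi_i(x')=v'\ne0$ is not parallel to $v$. The hyperplanes $x+v^\perp$ and $x'+(v')^\perp$ meet, and at a common point $\nabla\pi_j=v$ and $\nabla\pi_i=v'$. This is impossible for $i=j$, and it contradicts $\rank D\pi\le1$ for $i\ne j$. So all gradients of all components of $\pi$ are multiples of one unit vector $\theta$, which is (iv).\qed

\section{Proofs of Theorems \ref{thm:resample} and \ref{thm:one}}\label{sec:sampled}

\subsection{Proof of Theorem \ref{thm:resample}}
We use the following compactness statement, proved in the appendix.

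\begin{lemm}\label{lem:tight}
Fix an execution and $\ep\in(0,1]$. The sequence $(X^n,Y^{n,\ep})$ is tight, and every limit law is the law of a strict coupled pair. If $\bfh$ is regular, this pair has $q=q^\ep(X,Y)$.
\end{lemm}

(1) Take a ball $O$ from Proposition \ref{prop:key}, and let $O'$ be the concentric ball of half the radius. By the support theorem, the diffusion with generator $\cL$ stays in $O'$ during $[T/2,T]$ with some probability $p_0>0$. Let $r$ be smaller than the radius of $O'$. If $X$ stays in $O'$ during $[T/2,T]$ and $\|X-Y\|\le r$, then the integral in \eqref{eq:key} with $t=T/2$ is at least $(T/2)r^{-\gamma/4}$. Every strict coupled pair therefore satisfies
\[
\bP(\|X-Y\|>r)\ge p_0-Cr^{\gamma/4}.
\]
The right-hand side exceeds $r$ for small $r$. The event is open, so the claim follows from Lemma \ref{lem:tight} and the portmanteau theorem.

(2) For regular $\bfh$, the function $q^\bfh$ is continuous, because
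\[
|q^\bfh_{kl}(x,y)-q^\bfh_{kl}(x',y')|\le Q(q^\bfh(x,x'))+Q(q^\bfh(y,y')).
\]
A coupled pair with $q=q^\ep(X,Y)$ thus solves a martingale problem with bounded continuous coefficients. Its diffusion matrix has the quadratic form
\[
(v,v')\mapsto\sum_{k,l}q^\ep_{kl}(x,y)\,\big|a_k(x)^\tran v+a_l(y)^\tran v'\big|^2.
\]
All weights are positive. If the form vanishes, then $(a_1-a_2)(x)^\tran v=0$ and $(a_1-a_2)(y)^\tran v'=0$, so $v=v'=0$ by (D). The martingale problem is therefore well posed, by the Stroock--Varadhan theorem recalled in the appendix. Lemmas \ref{lem:glue} and \ref{lem:tight} show that the law of $(X^n,Y^{n,\ep})$ converges to $\mu^\ep$, and that $\mu^\ep\to\mu^0$. The variance identity follows from conditional independence under $\mu^0$.\qed

\subsection{Proof of Theorem \ref{thm:one}}
A disagreement of the actions adds an approximately Gaussian increment to the difference of the trajectories. Its effect is described by the next lemma, proved in the appendix.

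\begin{lemm}\label{lem:gauss}
Let $\mathcal N$ be a standard Gaussian vector in $\bR^p$, and let $G\in\bR^{m\times p}$ satisfy $s_2(G)\ge c_0>0$ and $|G|\le C_0$. With constants depending only on $c_0,C_0,m,p$, we have for all $z\in\bR^m$
\[
\bE|z+G\mathcal N|\ge|z|+\frac c{1+|z|},\qquad\big(\bE|z+G\mathcal N|^{-3/2}\big)^{2/3}\le\frac C{1+|z|}.
\]
\end{lemm}

\noindent\textbf{\textit{Step 1: One interval.}}
Put
\[
\delta=\frac Tn,\qquad g(z)=\frac\delta{\delta+|z|},\qquad\psi(z)=\frac\delta{\sqrt\delta+|z|}.
\]
Choose $\rho>0$ so small that $|\pi(x)-\pi(y)|\ge c|x-y|$ and $s_2(a_k(x)-a_l(y))\ge c$ for $k\ne l$ and all $x,y$ within distance $2\rho$ of $x_0$. By enlarging $C$ in the assertion, we may assume that $r\le\rho$ and that $\delta$ is small. Start two trajectories at such points $x,y$, let $z=x-y$, and denote their difference after time $\delta$ by $Z'$.

If both use the same action, they solve the same Lipschitz SDE. Then $|\bE Z'-z|\le C\delta|z|$, and their difference does not reach zero unless $z=0$. Moreover, $|v||\nabla g(v)|+|v|^2|\nabla^2g(v)|\le Cg(v)$ for $v\ne0$. Jensen's inequality, It\^o's formula and Gronwall's lemma give
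\begin{equation}\label{eq:same}
\bE|Z'|\ge(1-C\delta)|z|,\qquad\bE g(Z')\le(1+C\delta)g(z).
\end{equation}

If they use actions $k\ne l$, then $Z'=z+\sqrt\delta\,G\mathcal N+R$ with $G=a_k(x)-a_l(y)$. The Burkholder--Davis--Gundy inequality gives $(\bE|R|^3)^{1/3}\le C\delta$. By Lemma \ref{lem:gauss} and scaling, $\bE|Z'|\ge|z|+c\psi(z)-C\delta$. The last term is absorbed if $\rho$ and $\delta$ are small enough. Furthermore,
\[
g(Z')\le\Big(1+\frac{|R|}\delta\Big)\frac\delta{|z+\sqrt\delta\,G\mathcal N|}.
\]
H\"older's inequality and Lemma \ref{lem:gauss} now yield
\begin{equation}\label{eq:diff}
\bE|Z'|\ge|z|+c\psi(z),\qquad\bE g(Z')\le C\psi(z).
\end{equation}

With a common seed, the actions differ with probability $Q=Q(q^\bfh(x,y))$, and $Q\ge c|z|$ by \eqref{eq:TV}. Hence $Qg(z)\ge c|z|g(z)=c\delta(1-g(z))$. Averaging \eqref{eq:same} and \eqref{eq:diff} over the seed gives
\begin{align}
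\bE|Z'|&\ge|z|-C\delta|z|+cQ\psi(z),\label{eq:I}\\
\bE g(Z')&\le(1+C\delta)g(z)-c\delta+CQ\psi(z).\label{eq:II}
\end{align}

\smallskip\noindent\textbf{\textit{Step 2: Proof of (1).}}
We may assume $|y-x_0|\le r$. Let $Z_i=X^n_{t_i}-X^{n,y}_{t_i}$, and let $Q_i$ be the conditional probability that the next two actions differ. Define
\[
\nu=\min\{i:|Z_i|>r\text{ or }|X^n_{t_i}-x_0|>\rho\}\wedge n.
\]
Since $\bE\sum_i|Z_{i+1}-Z_i|^4\le C\delta$, we have $\bE|Z_\nu|\le r+C\delta^{1/4}$. Summing \eqref{eq:I} over $i<\nu$ gives
\[
\bE\sum_{i<\nu}Q_i\psi(Z_i)\le C(r+\delta^{1/4}).
\]
Now multiply \eqref{eq:II} at step $i$ by $(1+C\delta)^{-i-1}\in[\mathrm e^{-CT},1]$ and sum over $i<\nu$. As $g\ge0$, we obtain
\[
\bE[t_\nu]\le C\kappa,\qquad\kappa:=g(Z_0)+r+\delta^{1/4}.
\]
Let $s\in(0,T]$. If $\|X^n-X^{n,y}\|\le r$, then either $t_\nu\ge s$, or $X^n$ moves farther than $\rho$ from $x_0$ before time $s$. These events have probability at most $C\kappa/s$ and $Cs$, respectively. Taking $s=\sqrt\kappa$ proves (1) when $\sqrt\kappa\le T$. Otherwise the bound is trivial.

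\smallskip\noindent\textbf{\textit{Step 3: Proof of (2).}}
Here $Z_0=0$, and \eqref{eq:diff} gives $\bE g(Z_1)\le C\sqrt\delta$. Repeating Step 2 with sums over $1\le i<\nu$ yields $\bE[t_\nu]\le\delta+C(\sqrt\delta+r+\delta^{1/4})$. We conclude as before.

\smallskip\noindent\textbf{\textit{Step 4: Proof of (3).}}
Let $\tilde X^n$ start at $y_n$ and use the Brownian motion and the actions of $X^n$. The Lipschitz property gives $\bE\|X^n-\tilde X^n\|\le C|y_n-x_0|$. The processes $\tilde X^n$ and $X^{n,y_n}$ coincide until the first disagreement of the actions. By regularity, a disagreement ever occurs with probability at most
\[
C\sum_{i<n}\bE|X^n_{t_i}-\tilde X^n_{t_i}|\le Cn|y_n-x_0|,
\]
which tends to zero.\qed

\appendix
\section{Proofs of the auxiliary lemmas}

We use the following theorem of Stroock and Varadhan \cite[Theorem 7.2.1]{SV79}. The martingale problem is well posed if the drift is bounded and measurable in time and space, and the diffusion matrix is a bounded continuous function of the state which is positive definite at every point.

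\subsection{Proof of Lemma \ref{lem:weak}}
The construction is classical, compare \cite{KM90,LR02}. The matrix $\bar A^{1/2}$ is bounded and locally Lipschitz. Let $X$ solve $\od X=\bar b(X)\od t+\bar A^{1/2}(X)\od W$, and let $M'$ be a white noise independent of the Brownian motion $W$. Put
\[
J_s(u)=a_{\bfh(X_s,u)}(X_s)^\tran\bar A^{-1/2}(X_s),\qquad c_s(f)=\int_UJ_s(u)^\tran f(u)\od u,\quad f\in L^2(U;\bR^p).
\]
Then $\int_UJ_s^\tran J_s\od u=I_m$. Define
\[
M_t(f)=\int_0^tc_s(f)\cdot\od W_s+\int_{(0,t]\times U}\big(f(u)-J_s(u)c_s(f)\big)\cdot M'(\od s,\od u).
\]
One finds $\langle M(f),M(f')\rangle_t=t\int_Uf\cdot f'\od u$, so $M$ is a white noise by L\'evy's theorem. Its integral in \eqref{eq:limit} equals $\int\bar A^{1/2}(X)\od W$. Hence $(X,M)$ is a solution.

For uniqueness, take any solution and let $f(s,u)=\sum_{j\le n}\phi_j(s)e_j(u)$ with deterministic step functions $\phi_j$. Change measure by the stochastic exponential of $\int f\cdot\od M$. By Girsanov's theorem, $X$ then has diffusion matrix $\bar A$ and the bounded measurable drift
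\[
\bar b(x)+\int_Ua_{\bfh(x,u)}(x)f(s,u)\od u.
\]
Its law under the new measure is therefore unique. Thus $\bE[1_A(X)\exp(\sum_j\int_0^T\phi_j\od w_j)]$ is determined for all Borel sets $A$ and all $\phi_j$. These Laplace transforms determine the law of $(X,M)$.\qed

\subsection{Proof of Lemma \ref{lem:glue}}
This is the construction of Yamada and Watanabe \cite{YW71}. Suppose that $A$ depends only on the path up to time $t$. Then $\Gamma(M,A)$ is almost surely a function of $M$ up to time $t$, because later increments of $M$ are independent of the past of $(X,M)$. It follows that the increments of $(M,M')$ after $t$ are independent of $(M,M',X,Y)$ up to $t$. Hence $M$ and $M^\ep$ are white noises in the joint filtration. Both $(X,M)$ and $(Y,M^\ep)$ have the law of a solution, and so they satisfy \eqref{eq:limit}.

The covariation rate of $\int f\cdot\od M$ and $\int f'\cdot\od M^\ep$ is
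\[
(1-\ep)\int_Uf\cdot f'\od u+\ep\int_Uf\od u\cdot\int_Uf'\od u.
\]
This gives $q=q^\ep(X,Y)$.

All $M^\ep$ have the same law, and $M^\ep\to M$ coordinatewise. Approximating by bounded continuous functions shows that $F(M^\ep)\to F(M)$ in $L^2$ for every bounded measurable $F$. So, for bounded continuous $\Phi,\Phi'$,
\[
\int\Phi\otimes\Phi'\,\od\mu^\ep=\bE\big[\Gamma\Phi(M)\,\Gamma\Phi'(M^\ep)\big]\longrightarrow\int\Phi\otimes\Phi'\,\od\mu^0.
\]
The measures $\mu^\ep$ have fixed marginals and are therefore tight. Weak convergence follows.\qed

\subsection{Proof of Lemma \ref{lem:tight}}
Write $\Xi^n=(X^n,Y^{n,\ep})$. Given the Brownian motion up to $t_i$ and the seeds used so far, the next pair of actions has law $q^\ep(\Xi^n_{t_i})$. Let $R^n$ start at zero and have derivative $q^\ep(\Xi^n_{t_i})$ on $(t_i,t_{i+1})$. The coefficients are bounded, so $(\Xi^n,R^n)$ is tight. Let $(\Xi,R)$, with $\Xi=(X,Y)$, be a limit point.

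Let $\cA_{kl}$ be the generator of two trajectories with the fixed actions $k,l$ and the same Brownian motion. For $f\in C_c^\infty(\bR^{2m})$, the function $\cA_{kl}f$ is Lipschitz. The conditional expectation of $f(\Xi^n_{t_{i+1}})-f(\Xi^n_{t_i})$ therefore equals
\[
\frac Tn\sum_{k,l}q^\ep_{kl}(\Xi^n_{t_i})\,\cA_{kl}f(\Xi^n_{t_i})+O(n^{-3/2}),
\]
with a uniform error term. The paths of $R^n$ are uniformly Lipschitz, so we may pass to the limit in the corresponding Stieltjes integrals. It follows that
\[
f(\Xi_t)-\sum_{k,l}\int_0^t\cA_{kl}f(\Xi_s)\,\od R_{kl}(s)
\]
is a martingale in the filtration of $(\Xi,R)$.

Write $R=\int_0^\cdot q_s\od s$ with $q$ progressively measurable. By \eqref{eq:qep} and continuity of $\pi$, the limit satisfies $\sum_lR_{kl}=\int\pi_k(X)\od s$ and $\sum_kR_{kl}=\int\pi_l(Y)\od s$, and $R_{kl}-\ep\int\pi_k(X)\pi_l(Y)\od s$ is nondecreasing. Thus $(X,Y,q)$ is a strict coupled pair. If $\bfh$ is regular, then $q^\ep$ is continuous, and $R=\int q^\ep(X,Y)\od s$.\qed

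\subsection{Proof of Lemma \ref{lem:gauss}}
Let $v=z+G\mathcal N$, and choose a unit vector $e$ with $z=|z|e$. The component $v^\perp$ orthogonal to $e$ is centered Gaussian with $\bE|v^\perp|^2\ge c_0^2$. Hence $\bE|v^\perp|\ge c$. Since $|v|-e\cdot v\ge|v^\perp|^2/(2|v|)$, the Cauchy--Schwarz inequality gives
\[
\bE|v|-|z|\ge\frac{(\bE|v^\perp|)^2}{2\bE|v|}\ge\frac c{1+|z|}.
\]
The projection of $v$ onto the first two left singular directions of $G$ has a uniformly bounded density in the plane. Therefore $\bE|v|^{-7/4}\le C$, which proves the second bound for $|z|\le1$. For $|z|>1$, H\"older's inequality yields
\[
\bE|v|^{-3/2}\le(2/|z|)^{3/2}+C\,\bP(|G\mathcal N|>|z|/2)^{1/7}\le C|z|^{-3/2}.\qquad\qed
\]

\end{document}
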